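# THE ORACLE PROPERTY OF COMBINED PENALIZED QUANTILE REGRESSION WITHOUT AN ERROR DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oracle theorems for penalized quantile regression assume a finite, positive error density at the target quantile. In fixed dimension, asymptotic normality generally fails without this assumption. We prove that a diverging number of relevant predictors restores it. The Ridge-SCAD estimator selects the true model, and every contrast is asymptotically normal, for error laws whose density may vanish, explode, jump or fail to exist. The predictors are linear combinations of independent blocks; they may be discrete or skewed and may outnumber the observations. The density in the classical variance is replaced by a quantity determined by one scalar equation, and an explicit bounded bias appears. Both can be estimated from the residuals. A counterexample shows that the usual boundedness and eigenvalue conditions on the design do not suffice.

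## KEYWORDS

Ridge-SCAD; Quantile regression; Oracle property; Nonregular errors; Edgeworth expansion.

## 1. INTRODUCTION

Quantile regression is used when little is known about the errors, yet its distribution theory rests on a delicate local assumption about their density. Amin, Song, Thorlie and Wang (2015) combined the ridge penalty with the SCAD penalty of Fan and Li (2001), in a model with $n$ observations, $p$ predictors and $k$ nonzero coefficients. Their Theorem 2.2.2 asserts sparsity and asymptotic normality, with variance $\tau(1-\tau)/f(0)^2$, when $k^3p^3/n\to0$. It assumes a bound on an empirical remainder, together with their condition (C1): the error density $f$ is positive at zero and differentiable near zero.

Other work treats larger dimensions and weaker signals. He and Shao (2000) studied the unpenalized estimator in growing dimension. For $p\gg n$, Wang, Wu and Li (2012) showed that the oracle estimator is a local minimizer, and Fan, Xue and Zou (2014) showed that local linear approximation finds it. Tan, Wang and Zhou (2022) reached the signal level $\sqrt{\log p/n}$ by smoothing the loss. All of these results require a density bounded away from zero and infinity at the quantile.

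The reason is classical. Without such a density, sample quantiles and fixed-dimensional $L_1$ regression estimators generally have non-normal limits (Smirnov, 1952; Knight, 1998). In high dimension, margin conditions give rates but no limit law (Alquier, Cottet and Lecué, 2019). Gaussian designs are special, since rotation invariance makes the direction of the standardized unpenalized error uniform. When $k/n$ has a positive limit, its length is characterized by a nonlinear system (El Karoui et al., 2013; Thrampoulidis, Abbasi and Hassibi, 2018; Bellec and Koriyama, 2023). For non-Gaussian designs, the coordinatewise normal limits of Lei, Bickel and El Karoui (2018) require a smooth loss.

We prove the oracle property for the unsmoothed check loss with no density and no rotation invariance. We also replace $k^3p^3/n\to0$ by $\{k\log(p\vee n)\}^3/n\to0$ and assume nothing about remainders. The mechanism is that the prediction error of the fit is nearly Gaussian, so the estimator smooths the error law by itself. The price is a structural condition on the design, and we show that some such condition is needed.

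Section 2 gives the estimator and the theorems, and Section 3 gives examples. The proofs are in Section 4, and Section 5 discusses the limitations.

## 2. COMBINED PENALIZED QUANTILE REGRESSION WITH NONREGULAR ERRORS

### 2.1 Ridge-SCAD Estimation and Variable Selection

As in Amin et al. (2015), the predictors are centered and there is no intercept:

$$Y_i=x_i^T\beta_0+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

The pairs $(x_i,\varepsilon_i)$ are independent copies of $(x,\varepsilon)$, where $\varepsilon$ is independent of $x\in\mathbb R^p$ and has distribution function $F$. The model may change with $n$, but $\tau\in(0,1)$ is fixed. Let $A$ be the support of $\beta_0$, and put

$$k=|A|\ge1,\quad L=\log(p\vee n),\quad \sigma^2=\tau(1-\tau),$$
$$\Sigma=Exx^T,\quad \Sigma_{11}=Ex_Ax_A^T,\quad w=\Sigma_{11}^{-1/2}x_A .$$

Let $\rho_\tau(t)=t(\tau-1\{t<0\})$, and let $P'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ be the SCAD derivative, with $a>2$ fixed. From an initial value $\hat\beta^{(0)}$, define

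$$\hat\beta^{(l)}\in\arg\min_\beta\Big\{\frac1n\sum_{i=1}^n\rho_\tau(Y_i-x_i^T\beta)+\frac\gamma2\|\beta\|^2+\sum_{j=1}^p\omega_j|\beta_j|\Big\},\qquad \omega_j=P'_\lambda\big(|\hat\beta^{(l-1)}_j|/s\big).\tag{2}$$

Here $\gamma\ge0$ is the ridge parameter and $s>0$ is the unit in which coefficients are measured. One step with $s=1$ is the procedure of Amin et al. (2015), with the ridge term kept exact.

An *oracle estimator* $\hat\beta^o$ minimizes the first two terms of (2) over vectors supported in $A$. When a minimizer is not unique, any measurable choice is allowed.

### 2.2 Asymptotic Properties

Let $m(t)=\Pr(|\varepsilon|\le t)$. The constants $K\ge1$ and $0<\nu_1\le\nu_2$ below do not depend on $n$.

**(A1)** $F(0)=\tau$, $m(1)\ge1/K$, and
$$K^{-1}(t'/t)^{\nu_2}\,m(t)\le m(t')\le K(t'/t)^{\nu_1}\,m(t),\qquad 0<t'\le t\le1.\tag{3}$$

**(A2)** $Ex=0$, the eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $E\exp\{(u^Tx)^2/K^2\}\le2$ for all unit vectors $u$.

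**(A3)** $(kL)^3/n\to0$ and $\sqrt n\,\gamma(1+\|\beta_0\|)\to0$.

**(A4)** $k\to\infty$, and $x=\Gamma\xi$ for a deterministic, possibly rectangular, matrix $\Gamma$. The vector $\xi$ consists of independent centered blocks $\xi_j$, each with identity covariance and $E\|\xi_j\|^4\le K$.

Condition (A1) only asks that the mass near zero scale between two powers. It follows from (C1), and it also holds for many singular and discrete laws. Condition (A4) covers Gaussian designs with any covariance allowed by (A2), linear processes, and independent categorical factors with a bounded number of levels of non-vanishing probability.

Let $\phi$ be the standard normal density, and set
$$h(t)=E\phi(\varepsilon/t),\qquad h_1(t)=E\{(\varepsilon/t)\phi(\varepsilon/t)\}.$$
The function $h$ increases continuously from $0$ to $\phi(0)$. For large $n$, define $r_n\le R_n$ by

$$h(r_n)=\sigma\sqrt{k/n},\qquad h(R_n)=\sqrt{kL/n},\tag{4}$$

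and put

$$f_n=\frac{h(r_n)}{r_n},\quad f_n^-=\min_{r_n\le t\le R_n}\frac{h(t)}t,\quad c_n=\frac{h_1(r_n)}{2h(r_n)},\quad \mu_n=\frac{c_n}{\sqrt k}\,E(w\|w\|^2).\tag{5}$$

Thus $f_n$ is the density at zero of $F*N(0,r_n^2)$. The first equation in (4) is an analogue, for small $k/n$, of the system of El Karoui et al. (2013).

**Theorem 2.2.1 (Consistency).** *Under (A1)–(A3), $\|\hat\beta^o-\beta_0\|=O_P(r_n)$. If $\hat\beta^{(0)}=0$ and $\lambda=\Lambda\sqrt{L/n}$ for a sufficiently large constant $\Lambda$, then $\|\hat\beta^{(1)}-\beta_0\|=O_P(R_n)$.*

**Theorem 2.2.2 (Oracle Property).** *Assume (A1)–(A4). For every sufficiently large constant $\Lambda$ there is a constant $C_0$ with the following property. Suppose that*

$$\lambda=\Lambda\sqrt{L/n},\qquad sf_n^-\ge C_0,\qquad \min_{j\in A}|\beta_{0j}|\ge2a\lambda s.\tag{6}$$

*Start (2) at zero, and let $\hat\beta=\hat\beta^{(l)}$ with $l\ge2+\log_2k$. Then:*

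*(1) Sparsity: with probability tending to one, $\hat\beta$ is an oracle estimator and $\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta_0$.*

*(2) Asymptotic normality: $\|\mu_n\|=O(1)$, and for every sequence of unit vectors $\alpha\in\mathbb R^k$,*

$$\frac{\sqrt n\,f_n}{\sigma}\,\alpha^T\Sigma_{11}^{1/2}(\hat\beta_A-\beta_{0A})+\alpha^T\mu_n\xrightarrow{D}N(0,1).\tag{7}$$

The bias $\mu_n$ is zero if either $\varepsilon$ or $x_A$ is symmetric. For a fixed $F$ satisfying (C1), we have $f_n\to f(0)$, $f_n^-\to f(0)$ and $c_n\to0$. Then (7) is the classical limit, and (6) allows signals of order $\sqrt{L/n}$.

For larger penalties one step is enough, and selection does not need (A4).

**Theorem 2.2.3 (One Step).** *Assume (A1)–(A3), $\lambda/\sqrt{(k+\log p)/n}\to\infty$, $\min_{j\in A}|\beta_{0j}|\ge2a\lambda s$, and $\Pr(\|\hat\beta^{(0)}-\beta_0\|_\infty\le a\lambda s/2)\to1$. Then $\hat\beta^{(1)}$ is an oracle estimator with probability tending to one. Under (A4), it satisfies (7). If instead $F$ is fixed and satisfies (C1), it satisfies (7) with $f(0)$ and $0$ in place of $f_n$ and $\mu_n$.*

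The last assertion is the familiar regular case, included for comparison.

### 2.3 Computation and Standard Errors

Each step of (2) is a linear or convex quadratic program, and $O(\log n)$ steps suffice. Inference from the fit requires no knowledge of the local behavior of $F$. By Theorem 2.2.2(1), we may identify $A$ and $k$ with the selected set and its size.

Let $F_n$ be the empirical distribution function of the residuals $Y_i-x_i^T\hat\beta$, and put
$$y_\pm=F_n^{-1}\{F_n(0)\pm k^{1/3}n^{-1/2}\}.$$
Let $\hat\Sigma_{11}=n^{-1}\sum_i x_{iA}x_{iA}^T$ and $\hat w_i=\hat\Sigma_{11}^{-1/2}x_{iA}$. Define

$$\hat f=\frac{2k^{1/3}}{\sqrt n\,(y_+-y_-)},\qquad \hat\mu=-\frac{\sigma}{k^{1/3}}\,\frac{y_++y_-}{y_+-y_-}\cdot\frac1n\sum_{i=1}^n\hat w_i\|\hat w_i\|^2.\tag{8}$$

The first is the difference quotient of Siddiqui (1960), with a bandwidth that depends on the dimension.

**Theorem 2.3.1 (Studentization).** *Under the conditions of Theorem 2.2.2, $\hat f/f_n\to1$ and $\|\hat\mu-\mu_n\|\to0$ in probability. Moreover, (7) holds with $\hat f,\hat\mu,\hat\Sigma_{11}$ in place of $f_n,\mu_n,\Sigma_{11}$.*

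## 3. EXAMPLES

Throughout, $\zeta_1$ is a standard normal variable.

**Example 3.1 (Zero or infinite density).** Suppose $m(t)\sim c_0t^\nu$ as $t\downarrow0$, with $\nu>0$. Then $h(t)\sim\frac12c_0E|\zeta_1|^{1+\nu}t^\nu$, and the standard error in (7) is
$$\frac{\sigma}{\sqrt nf_n}=\frac{r_n}{\sqrt k}\asymp n^{-1/(2\nu)}k^{(1-\nu)/(2\nu)}.$$
When $\nu>1$, each coefficient is therefore estimated more accurately in a larger model. Condition (6) allows signals of order $\sqrt L$ standard errors if $\nu\ge1$, and $L^{1/(2\nu)}$ standard errors if $\nu<1$.

**Example 3.2 (A jump).** Suppose the density has right and left limits $f_+$ and $f_-$ at zero, with positive sum. Then
$$f_n\to\frac{f_++f_-}2,\qquad c_n\to\frac{f_+-f_-}{\sqrt{2\pi}\,(f_++f_-)}.$$
For i.i.d. standardized predictors with third moment $\kappa_3$ and $\alpha=k^{-1/2}(1,\dots,1)^T$, we get $\alpha^T\mu_n=c_n\kappa_3$. So the bias in (7) cannot be omitted.

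**Example 3.3 (No density).** Take $\tau=1/2$. A Cantor-distributed variable with a random sign has $m(t)\asymp t^{\log2/\log3}$. The law with mass $2^{-j-1}$ at each of $\pm2^{-j}$, $j\ge1$, has $m(t)\asymp t$. Theorem 2.2.2 applies to both, even when the predictors are random signs.

**Example 3.4 (Neither part of (A4) can be deleted).** Take $\tau=1/2$, $\gamma=0$, $p=k$, and $F(t)=(1+t^3)/2$ on $[-1,1]$.

If $k=1$ and $x$ is a random sign, the oracle error is a median of $n$ draws from $F$. Multiplied by $n^{1/6}$, it converges in law to $\zeta_1^{1/3}$.

Now let $k\to\infty$. Let $x$ equal $\sqrt2(\pm1,0,\dots,0)^T$ or $\sqrt2(0,\pm1,\dots,\pm1)^T$, each with probability $1/2$ and with independent signs. This design has bounded entries and identity covariance, and it satisfies (A2). The objective separates, and the first coordinate of the oracle error is $2^{-1/2}$ times a median of about $n/2$ draws from $F$. Its limit is again a multiple of $\zeta_1^{1/3}$.

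By convergence of types, no centering and scaling gives a standard normal limit in either case.

## 4. PROOF OF THEOREMS

Constants $c,C$ depend only on $K,\nu_1,\nu_2,\tau,a$ unless stated otherwise, and $n$ is large. "With high probability" means with probability tending to one. We write $P_n$ and $P$ for the empirical and true laws of $(x,\varepsilon)$. In expectations over $(x,\varepsilon)$, data-dependent vectors are held fixed.

Condition (A1) gives $m(0)=0$ and $R_n\to0$. For all $t>0$ and $y\ge0$, it also gives

$$m(yt)\le C(1+y)^{\nu_2}m(t),\qquad Ee^{-c\varepsilon^2/t^2}=\int_0^\infty m(yt)\,2cy\,e^{-cy^2}dy\le Cm(t).\tag{9}$$

Consequently, for $t\le1$,

$$h(t)\asymp th'(t)\asymp m(t),\qquad |h_1(t)|+t|h_1'(t)|\le Cm(t).\tag{10}$$

For the lower bound on $th'(t)=E\{(\varepsilon/t)^2\phi(\varepsilon/t)\}$, use $m(t)-m(ct)\ge m(t)/2$, which holds for small $c$ by (3). Also by (3), if $t_n\to0$ and $m(t)\le Mm(t_n)$ with $M\ge1$ fixed, then $t\le(KM)^{1/\nu_1}t_n$ for large $n$. We call this *inversion*.

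Write $\theta=\beta-\beta_0$, $S_n(\theta)=P_n\rho_\tau(\varepsilon-x^T\theta)$ and $Z=P_n[x(\tau-1\{\varepsilon\le0\})]$. Let $\Psi^+(\theta,u)$ and $\Psi^-(\theta,u)=-\Psi^+(\theta,-u)$ be the right and left derivatives, in direction $u$, of the convex function $E\{S_n(\theta)-S_n(0)\}$.

Each of these derivatives has the form $E(u^Tx\,G)$, where $G$ is a function of $x$ lying between $F(x^T\theta-)-\tau$ and $F(x^T\theta)-\tau$. Every such $G$ satisfies

$$|E(u^Tx\,G)|\le C\|u\|\,m(\|\theta\|),\qquad E(\theta^Tx\,G)\ge c\|\theta\|\,m(\|\theta\|).\tag{11}$$

The first bound follows from $|G|\le m(|x^T\theta|)$ and (9). For the second, note that $\theta^Tx\,G\ge0$. By (A2) and the Paley–Zygmund inequality, each of the events $\{\pm x^T\theta>c\|\theta\|\}$ has probability at least $c$. On these events $|G|$ is at least the $F$-mass of $(0,c\|\theta\|]$ and of $[-c\|\theta\|,0]$, respectively. Add the two contributions and use (9).

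**Lemma 4.1.** *Assume (A1) and (A2). With high probability, $\|Z\|_\infty\le C\sqrt{L/n}$ and the following holds. For all $N\ge1$, all $\theta$ and unit $u$ with at most $N$ nonzero coordinates each, and all $g\in\partial S_n(\theta)$,*

$$\Psi^-(\theta,u)-e_N(\theta)\le u^T(g+Z)\le\Psi^+(\theta,u)+e_N(\theta),\tag{12}$$

*where*
$$e_N(\theta)=C\min\Big\{\sqrt{NL/n},\ \sqrt{m(\|\theta\|)NL/n}+(NL)^{3/2}/n\Big\}.$$

**Proof.** Standard sub-Gaussian and net bounds give, with high probability, the bound on $Z$, the bound $\max_{i,j}|x_{ij}|\le C\sqrt L$, and $P_n(u^Tx)^2\le C(1+NL/n)$ for all $N$ and $u$ as above.

The right derivative of $S_n$ in direction $u$ is $-u^TZ+P_n\psi$, where $\psi=u^Tx\,J$ and
$$J=1\{\varepsilon<x^T\theta\}+1\{\varepsilon=x^T\theta,\ u^Tx>0\}-1\{\varepsilon\le0\}.$$
This derivative is at least $u^Tg$, and $P\psi=\Psi^+(\theta,u)$. Since $u$ may be replaced by $-u$, it suffices to prove $|(P_n-P)\psi|\le e_N(\theta)$.

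Write
$$\psi=\int_0^\infty\big(1\{u^Tx>y\}-1\{u^Tx<-y\}\big)J\,dy.$$
The integrand is a signed sum of four indicators of sets $B\subset\{|u^Tx|>y,\ |\varepsilon|\le|x^T\theta|\}$. By (9) and Cauchy–Schwarz, $PB\le Cm(\|\theta\|)e^{-cy^2}$.

Each $B$ is a Boolean combination of boundedly many half-spaces involving $\varepsilon$ and at most $2N$ predictors. The class of all such sets has log shatter coefficient at most $CNL$ on $2n$ points. The Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) therefore give

$$|P_nB-PB|\le C\{\sqrt{PB\cdot NL/n}+NL/n\}\tag{13}$$

throughout the class, outside an event of probability $e^{-NL}$. These probabilities sum over $N$ to $o(1)$. Integrating up to any $y_0$ yields
$$|(P_n-P)\psi|\le C\sqrt{m(\|\theta\|)NL/n}+Cy_0NL/n+(P_n+P)(|u^Tx|-y_0)_+ .$$

With $y_0=C\sqrt{NL}$ the last term is at most $1/n$, which gives the second bound in $e_N$. For the first bound when $NL\le n$, take $y_0=\sqrt{n/(NL)}$ and use $(|t|-y_0)_+\le t^2/y_0$. When $NL>n$, use $|\psi|\le|u^Tx|$. ∎

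By (A3), we have uniformly

$$e_N(\theta)=o(n^{-1/2})\quad\text{if }N=O(k)\text{ and }\|\theta\|=O(R_n).\tag{14}$$

The next lemma adapts the sparsity argument of Belloni and Chernozhukov (2011).

**Lemma 4.2.** *Assume (A1)–(A3), and let $\lambda=\Lambda\sqrt{L/n}$ with $\Lambda$ large. There is a constant $C_\Lambda$ such that the following holds on the event of Lemma 4.1. Let $\omega\in[0,\lambda]^p$ satisfy $\omega_j\ge\lambda/2$ outside some $B\supset A$ with $|B|\le2k$. If $\beta_0+\theta$ minimizes the objective in (2) with these weights, then $\theta$ has at most $C_\Lambda k$ nonzero coordinates and $\|\theta\|\le C_\Lambda R_n$.*

**Proof.** At a minimizer $\beta$ there are $g\in\partial S_n(\theta)$ and $z_j\in\partial|\beta_j|$ with

$$g_j+\gamma\beta_j+\omega_jz_j=0,\qquad j=1,\dots,p.\tag{15}$$

Let $q$ be the number of nonzero coordinates of $\theta$ outside $B$, and let $N=2k+q$. By (15), $\theta^Tg\le(\gamma\|\beta_0\|+\lambda\sqrt{2k})\|\theta\|$. Hence (11) and (12) give
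$$m(\|\theta\|)\le C(\lambda\sqrt k+\sqrt{NL/n}).$$

If $q>0$, take $u_j=-\operatorname{sgn}(\theta_j)/\sqrt q$ outside $B$ and $u_j=0$ on $B$. The same three displays give
$$\lambda\sqrt q/2\le u^Tg\le Cm(\|\theta\|)+C\sqrt{NL/n}\le C\lambda\sqrt k+C\sqrt{(2k+q)L/n}.$$
For large $\Lambda$ this forces $q\le Ck$. Thus $m(\|\theta\|)\le C\Lambda h(R_n)$, and inversion finishes the proof. ∎

**Proof of Theorem 2.2.1.** The second assertion is Lemma 4.2 with all weights equal to $\lambda$.

For the first, put $\theta^o=\hat\beta^o-\beta_0$. There is $g^o\in\partial S_n(\theta^o)$ with $g^o_A=-\gamma\hat\beta^o_A$. By (11) and (12), the number $m_0=m(\|\theta^o\|)$ satisfies
$$cm_0\le\|Z_A\|+\gamma\|\beta_0\|+C\sqrt{m_0kL/n}+C(kL)^{3/2}/n.$$
Since $E\|Z_A\|^2\le Ck/n$, we obtain $m_0=O_P(\sqrt{k/n})$. Inversion gives $\|\theta^o\|=O_P(r_n)$. It also gives $\|\theta^o\|\le CR_n$ with high probability. ∎

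Four further lemmas lead to Theorem 2.2.2. They assume (A1)–(A4) and use the following Gaussian approximation.

Theorem 1 of Bonis (2020) applies to i.i.d. centered vectors $X_i\in\mathbb R^k$ with identity covariance. It bounds the quadratic Wasserstein distance between $n^{-1/2}\sum X_i$ and $N(0,I_k)$ by
$$14\,k^{1/4}\,\|E(X_1X_1^T\|X_1\|^2)\|_F^{1/2}\,n^{-1/2}.$$
For $X=w(\tau-1\{\varepsilon\le0\})/\sigma$, the matrix inside has operator norm at most $Ck$, so the bound is at most $Ck/\sqrt n$. On an enlarged probability space there is therefore $\zeta\sim N(0,I_k)$ with
$$\|\sqrt n\,\Sigma_{11}^{-1/2}Z_A/\sigma-\zeta\|=o_P(1).$$

Write $\|\theta\|_\Sigma=\|\Sigma^{1/2}\theta\|$. Define $\theta^*$, supported in $A$, together with $H$ and $g^*$, by
$$\theta^*_A=r_n\Sigma_{11}^{-1/2}\frac{\zeta}{\|\zeta\|},\qquad H(\theta)=\frac{h(\|\theta\|_\Sigma)}{\|\theta\|_\Sigma}\,\Sigma\theta,\qquad g^*=H(\theta^*)-Z=f_n\Sigma\theta^*-Z.$$
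Then

$$\|g_A^*\|=O_P(n^{-1/2}),\qquad f_n\|\theta^*\|_\infty+\|g^*\|_\infty\le C\sqrt{L/n}\ \text{ with high probability}.\tag{16}$$

The first bound follows from (4) and $\|\zeta\|=\sqrt k+O_P(1)$. For the second, write $f_n\theta_A^*=\Sigma_{11}^{-1}(Z_A+g_A^*)$. The coordinates of $\Sigma_{11}^{-1}Z_A$ and $\Sigma_{\cdot A}\Sigma_{11}^{-1}Z_A$ are averages of centered, uniformly sub-Gaussian variables, so a union bound applies.

As a function of $\Sigma^{1/2}\theta$, the map $\Sigma^{-1/2}H$ has a symmetric Jacobian with eigenvalues $h(t)/t$ and $h'(t)$, where $t=\|\theta\|_\Sigma$. By (10), whenever $\|\Delta\|_\Sigma\le r_n/2$,

$$\Delta^T\{H(\theta^*+\Delta)-H(\theta^*)\}\ge cf_n\|\Delta\|^2,\qquad \|H(\theta^*+\Delta)-H(\theta^*)\|\le Cf_n\|\Delta\|.\tag{17}$$

Let $U=\Sigma_{11}^{-1/2}\Gamma_{A\cdot}$, so that $w=U\xi$ and $UU^T=I_k$. Put $b^*=U^T\zeta/\|\zeta\|=\Gamma^T\theta^*/r_n$. For a vector $b$ divided into blocks like $\xi$, define
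$$|b|_q=\Big(\sum_j\|b_j\|^q\Big)^{1/q},\qquad D(b)^2=\sum_j\big(1-|Ee^{ib_j^T\xi_j}|^2\big)=2\sum_jE\sin^2(b_j^T\tilde\xi_j/2),$$
where $\tilde\xi$ is the difference of two independent copies of $\xi$. By the last expression and Minkowski's inequality, $D$ is 1-Lipschitz.

Klartag and Sodin (2012) showed that random coefficients remove the lattice obstruction in the Berry–Esseen theorem. The next two lemmas use their idea. Here the expansion must carry a linear weight and must hold on a whole neighborhood of the random direction.

**Lemma 4.3.** *With high probability,*

$$|b^*|_6\le Ck^{-1/3},\qquad D(zb^*)\ge c\min(z,\sqrt k)\quad\text{for }1\le z\le k^{7/8}.\tag{18}$$

**Proof.** Let $U_j$ be the $j$th block of columns of $U$, and let $\pi_j=\|U_j\|_F^2$. Then $\pi_j\le\dim\xi_j\le K$ and $\sum\pi_j=k$. Hence $E|U^T\zeta|_6^6\le C\sum\pi_j^3\le Ck$. Gaussian concentration gives the first claim, and also $\|\zeta\|/\sqrt k\in[1/2,2]$ with high probability.

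For $1/2\le z\le2k^{7/8}$, let $X_z=D(zU^T\zeta/\sqrt k)$. Paley–Zygmund gives $\Pr(\|U_j\tilde\xi_j\|^2\ge\pi_j)\ge c$. Therefore
$$EX_z^2=\sum_jE\big[1-e^{-z^2\|U_j\tilde\xi_j\|^2/(2k)}\big]\ge c\sum_j\min(1,z^2\pi_j/k)\ge c\min(z^2,k).$$

As a function of $\zeta$, $X_z$ has Lipschitz constant at most $z/\sqrt k\le2k^{-1/8}\min(z,\sqrt k)$. Thus $X_z\ge c\min(z,\sqrt k)$ outside an event of probability $Ce^{-ck^{1/4}}$. Take a union bound over a grid of mesh $1/k$, and use that $X_z$ is 2-Lipschitz in $z$ when $\|\zeta\|\le2\sqrt k$. Rescaling $z$ by $\sqrt k/\|\zeta\|$ gives (18). ∎

**Lemma 4.4.** *There is $\delta_0>0$ such that the following holds on the event (18). If $k^{-1/2}\le\delta\le\delta_0$, $\|\theta-\theta^*\|_\Sigma\le\delta r_n$ and $\|u\|_\Sigma\le1$, then*

$$\Psi^\pm(\theta,u)=\{1+O(k^{-1/2})\}\,u^TH(\theta)+\tfrac12h_1(r_n)\kappa(u)+O\{h(r_n)\delta^{3/2}\},\tag{19}$$

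*where $\kappa(u)=E\{u^Tx\,(b^{*T}\xi)^2\}=O(k^{-1/2})$. The implied constants are uniform.*

**Proof.** It suffices to treat $\Psi^+$. Put $t=\|\theta\|_\Sigma$, $b=\Gamma^T\theta/t$ and $v=\Gamma^Tu$. Then $\|b\|=1$, $\|v\|\le1$ and $\|b-b^*\|\le2\delta$. Let $S_j=b_j^T\xi_j$ and $V_j=v_j^T\xi_j$, with sums $S=x^T\theta/t$ and $V=u^Tx$. Both sums are sub-Gaussian by (A2). Set
$$\varrho=EVS,\qquad \kappa_1=EVS^2,\qquad \kappa_0=ES^3.$$

*Step 1: moments.* By (18) and Cauchy–Schwarz, $|b^*|_4^4\le|b^*|_6^3\le C/k$. The triangle inequality gives
$$|b|_6^3\le C\delta^2,\qquad |b|_3^3\le|b|_4^2\le C(k^{-1/2}+\delta^2)\le C\delta.$$
Third moments add over independent centered blocks. Hence $|\kappa(u)|\le Ck^{-1/2}$, and

$$|\kappa_0|+|\kappa_1|\le C(k^{-1/2}+\delta^2),\qquad |\kappa_1-\kappa(u)|\le C|b-b^*|_4(|b|_4+|b^*|_4)\le C\delta^{3/2}.\tag{20}$$

*Step 2: low frequencies.* Let $\chi_j(z)=Ee^{izS_j}$ and $\chi=\prod_j\chi_j$. For $|z|\le\delta^{-1/4}$, the numbers $|z|\|b_j\|\le C\delta^{5/12}$ are small. Taylor expansion gives
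$$\log\chi(z)=-z^2/2+(iz)^3\kappa_0/6+O(z^4|b|_4^4),$$
$$\sum_j\frac{EV_je^{izS_j}}{\chi_j(z)}=iz\varrho+\frac{(iz)^2}2\kappa_1+O\Big(|z|^3\sum_j\|v_j\|\|b_j\|^3\Big).$$
The remainders are $O(\delta^2z^4)$ and $O(\delta^2|z|^3)$. Multiplying the second expression by $\chi(z)$, we obtain

$$EVe^{izS}=e^{-z^2/2}\Big\{iz\varrho+\frac{(iz)^2}2\kappa_1+\frac{(iz)^4}6\varrho\kappa_0+O\big(\delta^2|z|(1+|z|)^8\big)\Big\}.\tag{21}$$

*Step 3: high frequencies.* Let $T=\delta^{-7/4}$. Then $T\le k^{7/8}$ and $\delta T\le\delta^{1/4}\sqrt k$. For $\delta^{-1/4}\le|z|\le T$ and $\delta_0$ small,
$$D(zb)\ge c\min(|z|,\sqrt k)-2\delta|z|\ge c'\delta^{-1/4}.$$
Now $\prod_{j'\ne j}|\chi_{j'}(z)|\le\exp[-\{D(zb)^2-1\}/2]$, and $\sum_j|EV_je^{izS_j}|\le|z|\sum_j\|v_j\|\|b_j\|\le|z|$. In this range, therefore,

$$|\chi(z)|+|EVe^{izS}|/|z|\le C\exp(-c\delta^{-1/2}).\tag{22}$$

*Step 4: Fourier inversion.* Define
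$$W(y)=E[V(1\{S>y\}+1\{S=y,V>0\})],$$
$$W_0(y)=\phi(y)\{\varrho+\kappa_1y/2+\varrho\kappa_0(y^3-3y)/6\}.$$
Then $W_0$ is the tail function of the signed measure whose Fourier transform is the main term of (21).

Let $\eta$ be independent of $\xi$, with density proportional to $\{\sin(y/4)/y\}^4$. It is symmetric with finite variance, and its characteristic function vanishes outside $[-1,1]$. Put $W_T(y)=E[V1\{S+\eta/T>y\}]$.

The function $W_T-W_0$ is continuous and integrable, and it is the tail function of a signed measure of total mass zero. If $Q$ is the Fourier transform of that measure, Fourier inversion gives
$$\sup_y|W_T(y)-W_0(y)|\le\frac1{2\pi}\int\frac{|Q(z)|}{|z|}\,dz\le C\delta^2.$$
The last step uses (21), (22) and $Ee^{iz\eta/T}=1+O(z^2/T^2)$.

Esseen's concentration inequality gives
$$\sup_y\Pr(|S-y|\le1/T)\le CT^{-1}\int_{-T}^T|\chi(z)|\,dz\le C/T.$$
Conditioning on $\eta$, we get $\Pr(|S-y|\le|\eta|/T)\le C/T$. By Hölder's inequality,
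$$|W(y)-W_T(y)|\le(EV^{14})^{1/14}(C/T)^{13/14}\le C\delta^{13/8}.$$
Thus $|W-W_0|\le C\delta^{13/8}$.

Since $EV=0$ and $S$ is sub-Gaussian, we also have $|W(y)|+|W_0(y)|\le Ce^{-cy^2}$. The geometric mean of these two bounds, with weights $12/13$ and $1/13$, gives
$$|W(y)-W_0(y)|\le C\delta^{3/2}e^{-c'y^2}.$$

*Step 5: integration against $F$.* Because $\varepsilon$ is independent of $x$ and $EV=0$, we have $\Psi^+(\theta,u)=EW(\varepsilon/t)$. By (9),
$$\Psi^+(\theta,u)=\varrho h(t)\{1+O(|\kappa_0|)\}+\tfrac12\kappa_1h_1(t)+O\{h(t)\delta^{3/2}\}.$$
Here $\varrho h(t)=u^TH(\theta)$. By (10), $h(t)\asymp h(r_n)$ and $|h_1(t)-h_1(r_n)|\le C\delta h(r_n)$. Together with (20), this proves (19). ∎

Take $\delta=\max(k^{-1/2},\|\Delta\|_\Sigma/r_n)$ in (19), and recall that $h(r_n)/\sqrt k=\sigma/\sqrt n$. For unit $u$ and $\|\Delta\|\le cr_n$, we obtain

$$|\Psi^\pm(\theta^*+\Delta,u)-u^TH(\theta^*+\Delta)|\le Cn^{-1/2}+Cf_n\|\Delta\|\sqrt{\|\Delta\|/r_n}.\tag{23}$$

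The next lemma shows that the loss is curved around $\theta^*$, although it need not be curved around the true parameter.

**Lemma 4.5.** *Fix $C_1$, and allow $c,C$ to depend on it. With high probability, the following holds for every $\theta$ with at most $C_1k$ nonzero coordinates and $\|\theta\|\le C_1R_n$, and every $g\in\partial S_n(\theta)$. With $\Delta=\theta-\theta^*$ and $t=\|\Delta\|$,*
$$\Delta^T(g-g^*)\ge t\big[c\max\{f_n^-t,\ f_n\min(t,r_n)\}-Cn^{-1/2}\big].$$

**Proof.** Assume $t>0$, and let $u=\Delta/t$. The function
$$q(y)=\Psi^-(\theta^*+yu,u)-u^TH(\theta^*)$$
is nondecreasing by convexity. By (12) and (14), $u^T(g-g^*)\ge q(t)-o(n^{-1/2})$.

By (17) and (23), $q(y)\ge cf_ny-Cn^{-1/2}$ for $0\le y\le c_1r_n$, if $c_1$ is small. Monotonicity then gives
$$q(t)\ge cf_n\min(t,r_n)-Cn^{-1/2}$$
for every $t$. This proves the lemma when $t\le Mr_n$, for any fixed $M$.

Suppose now that $Mr_n<t\le CR_n$. If $M$ is large, then (11) and $tu=\theta-\theta^*$ give
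$$t\,\Psi^-(\theta,u)\ge(c\|\theta\|-Cr_n)\,m(\|\theta\|)\ge c't\,m(t).$$
Moreover, $|u^TH(\theta^*)|\le Cm(r_n)\le CM^{-\nu_1}m(t)$ by (3). For large $M$ we conclude that $q(t)\ge cm(t)\ge c'f_n^-t$. ∎

**Lemma 4.6.** *Every oracle estimator satisfies $\|\theta^o-\theta^*\|=O_P(r_n/\sqrt k)$. Moreover, $\|g^o\|_\infty\le C\sqrt{L/n}$ with high probability.*

**Proof.** The vector $\Delta=\theta^o-\theta^*$ is supported in $A$, and $\|g_A^o-g_A^*\|=O_P(n^{-1/2})$ by (A3) and (16). Lemma 4.5 gives $f_n\min(\|\Delta\|,r_n)=O_P(n^{-1/2})$. Since $f_nr_n=\sigma\sqrt{k/n}$ and $k\to\infty$, the first claim follows.

Apply (12), (14), (17) and (23) with $u$ ranging over the coordinate vectors. This gives $\|g^o-g^*\|_\infty=O_P(n^{-1/2})$. Now use (16) and $L\to\infty$. ∎

**Proof of Theorem 2.2.2.**

*Part (1).* We use the contraction scheme of multi-stage convex relaxation (Zhang, 2010; Tan et al., 2022), followed by the final step of Fan et al. (2014).

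Take $\Lambda$ large. With high probability, the preceding lemmas apply and
$$f_n\|\theta^*\|_\infty+\|g^*\|_\infty+\|g^o\|_\infty<\lambda/2.$$
Put $d=a\lambda s$ and $E_l=\{j:|\hat\beta_j^{(l)}-\beta_{0j}|>d/2\}$. Then $E_0=A$. By (6), the weights in step $l+1$ satisfy

$$\omega_j=0\quad(j\in A\setminus E_l),\qquad \omega_j\ge\lambda/2\quad(j\notin A\cup E_l).\tag{24}$$

Suppose $|E_l|\le k$. By Lemma 4.2 with $B=A\cup E_l$, Lemma 4.5 applies to $\theta=\hat\beta^{(l+1)}-\beta_0$. With $\Delta=\theta-\theta^*$, equation (15) gives
$$\Delta^T(g-g^*)=-\gamma\Delta^T\hat\beta^{(l+1)}-\sum_j(\omega_jz_j+g_j^*)\Delta_j.$$
For $j\notin A\cup E_l$ we have $z_j\Delta_j=|\Delta_j|$, so these summands are nonnegative by (24). Hence
$$\Delta^T(g-g^*)\le\|\Delta\|\big\{\gamma(1+\|\beta_0\|)+\|g_A^*\|+2\lambda\sqrt{|E_l|}\big\}.$$

The first two terms in braces are $o_P(\lambda)$ and do not depend on $l$. On a single event of high probability, Lemma 4.5 therefore yields
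$$cf_n^-\|\Delta\|\le\lambda(2\sqrt{|E_l|}+1),$$
where $c$ now depends on $\Lambda$.

For large $C_0$ we have $\|\theta^*\|_\infty\le d/4$, so $j\in E_{l+1}$ implies $|\Delta_j|>d/4$. Thus, enlarging $C_0$ if necessary,
$$|E_{l+1}|\le\frac{16\|\Delta\|^2}{d^2}\le\frac{C(|E_l|+1)}{(sf_n^-)^2}\le\frac{|E_l|+1}4.$$
So $|E_l|$ is at least halved at each step until it is zero, and then it stays zero. Hence $E_l$ is empty for all $l>\log_2k$.

When $E_l$ is empty, let $Q_n$ be the objective in step $l+1$. Convexity and (24) give, for every $\beta$,

$$Q_n(\beta)-Q_n(\hat\beta^o)\ge\sum_{j\notin A}(\lambda/2-|g_j^o|)\,|\beta_j|.\tag{25}$$

Every minimizer is therefore supported in $A$, and is thus an oracle estimator. Its signs are correct because $E_{l+1}$ is empty.

*Part (2).* By part (1), it suffices to treat an arbitrary oracle estimator. Let $u$ be supported in $A$, with $u_A=\Sigma_{11}^{-1/2}\alpha$, and put
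$$T_n=\sqrt nf_n\,\alpha^T\Sigma_{11}^{1/2}\theta_A^o/\sigma.$$
By (A3), $u^Tg^o=o_P(n^{-1/2})$. By Lemma 4.6, we may apply (19) with $\delta=k^{-2/5}$, for which $\delta^{3/2}=o(k^{-1/2})$. Also $h(\|\theta^o\|_\Sigma)/\|\theta^o\|_\Sigma=f_n\{1+o_P(1)\}$ by (10).

Insert (19) in (12), use (14), and multiply by $\sqrt n/\sigma=\sqrt k/h(r_n)$. This gives

$$\sqrt n\,u^TZ/\sigma=\{1+o_P(1)\}T_n+c_n\sqrt k\,\kappa(u)+o_P(1).\tag{26}$$

The left side converges to $N(0,1)$ by Lyapunov's theorem.

It remains to identify the bias. We have $\kappa(u)=\zeta^TM\zeta/\|\zeta\|^2$, where $M=E\{(\alpha^Tw)ww^T\}$. With $v=U^T\alpha$, we can write $M=UM'U^T$, where $M'$ is block diagonal with blocks $E\{(v_j^T\xi_j)\xi_j\xi_j^T\}$. Hence
$$\|M\|_F^2\le C\sum_j\|v_j\|^2=C.$$
It follows that $|\operatorname{tr}M|\le C\sqrt k$ and $\zeta^TM\zeta=\operatorname{tr}M+O_P(1)$.

Since $\operatorname{tr}M=\alpha^TE(w\|w\|^2)$ and $|c_n|\le C$, we obtain $\|\mu_n\|\le C$ and $c_n\sqrt k\,\kappa(u)=\alpha^T\mu_n+o_P(1)$. Now (26) shows that $T_n=O_P(1)$, and (7) follows. ∎

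**Proof of Theorem 2.2.3.** By (11), (12), (14) and the proof of Theorem 2.2.1,
$$\|g^o\|_\infty\le\|Z\|_\infty+Cm(\|\theta^o\|)+o_P(n^{-1/2})=O_P\big(\sqrt{(k+\log p)/n}\big)=o_P(\lambda).$$
The set $E_0$ is empty with high probability, so (25) proves the first assertion. The second follows because the proof of (7) applies to every oracle estimator.

Under (C1), $|F(t)-\tau-f(0)t|\le C_Ft^2$ for all $t$, and $r_n\asymp\sqrt{k/n}$. Hence, for $u$ as in part (2) above,
$$\Psi^\pm(\theta^o,u)=f(0)u^T\Sigma\theta^o+O_P(k/n).$$
Then (12) gives $f(0)u^T\Sigma\theta^o=u^TZ+o_P(n^{-1/2})$, which proves the last assertion. ∎

**Proof of Theorem 2.3.1.** With high probability, $\theta=\hat\beta-\beta_0$ is supported in $A$ and $\|\theta-\theta^*\|_\Sigma\le k^{-2/5}r_n$. In the notation of Lemma 4.4, we then have $|b|_3^3\le Ck^{-1/2}$ and $t/r_n=1+O(k^{-2/5})$. Interpolating the Berry–Esseen bound with the sub-Gaussian tail bound gives, for all real $z$,
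$$|P(x^T\theta\ge r_nz)-\Pr(\zeta_1\ge z)|\le Ck^{-2/5}e^{-cz^2}.$$

Put $z=\varepsilon/r_n-y$ with $|y|\le1$, and integrate using (9). With $\Phi$ the standard normal distribution function,
$$P(\varepsilon-x^T\theta\le r_ny)=E\Phi(y-\varepsilon/r_n)+O\{k^{-2/5}h(r_n)\}.$$
The main term has first and second derivatives $h(r_n)$ and $h_1(r_n)$ at $y=0$. Its third derivative is $O\{h(r_n)\}$ on $[-1,1]$.

The event that $\varepsilon-x^T\theta$ lies between $0$ and $r_ny$ has probability $O\{h(r_n)\}$. By (13), its empirical probability differs from its true probability by $o(n^{-1/2})$. Thus, uniformly in $|y|\le1$,
$$\{F_n(r_ny)-F_n(0)\}/h(r_n)=y+c_ny^2+O(|y|^3+k^{-2/5}).$$

Let $e=k^{-1/6}/\sigma$, so that $k^{1/3}n^{-1/2}=e\,h(r_n)$. Monotonicity of $F_n$ gives
$$y_\pm/r_n=\pm e-c_ne^2+O(k^{-2/5}).$$
Since $k^{-2/5}=o(e^2)$, we get $\hat f/f_n\to1$ and
$$-\sigma k^{1/6}\,\frac{y_++y_-}{y_+-y_-}=c_n+o_P(1).$$

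Finally, $\|\hat\Sigma_{11}^{\pm1/2}-\Sigma_{11}^{\pm1/2}\|=O_P(\sqrt{k/n})$ and $E\|w\|^6\le Ck^3$. Therefore
$$\Big\|n^{-1}\sum_i\hat w_i\|\hat w_i\|^2-E(w\|w\|^2)\Big\|=O_P(k^2/\sqrt n)=o_P(\sqrt k),$$
so $\|\hat\mu-\mu_n\|\to0$ in probability. Since $\sqrt nf_n\|\theta\|=O_P(\sqrt k)$, replacing $\Sigma_{11}$ by $\hat\Sigma_{11}$ changes (7) by $O_P(k/\sqrt n)=o_P(1)$. ∎

## 5. DISCUSSION

When the number of relevant predictors diverges, Ridge-SCAD quantile regression can have the oracle property without an error density. The limit law depends on $F$ only through its convolution with a normal law whose scale is fixed by (4). The non-normal limits of fixed-dimensional theory disappear, and one studentized statistic is valid for both regular and nonregular errors.

The result has several limitations.

- The sub-Gaussian condition (A2) neither implies nor follows from the bounded-entry condition of Amin et al. (2015).
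- Example 3.4 shows that (A4) cannot be deleted, but weaker substitutes may exist.
- Intercepts and errors that depend on the predictors are not treated.
- We do not claim that the growth condition (A3) is optimal.
- The admissible range of $s$ depends on unknown quantities, and its data-driven choice is not studied.
- The bias estimator in (8) may converge slowly in $k$, and we have not examined its finite-sample behavior.

## REFERENCES

1. Alquier, P., Cottet, V. and Lecué, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.*, 47, 2117-2144.
2. Amin, M., Song, L., Thorlie, M.A. and Wang, X. (2015). Combined penalized quantile regression in high dimensional models. *Pak. J. Statist.*, 31(1), 49-70.
3. Bellec, P.C. and Koriyama, T. (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
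4. Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.*, 39, 82-130.
5. Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields*, 178, 827-860.
6. Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9, 323-375.
7. El Karoui, N., Bean, D., Bickel, P.J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci.*, 110, 14557-14562.
8. Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.*, 96, 1348-1360.
9. Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.*, 42, 819-849.
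10. He, X. and Shao, Q.M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.*, 73, 120-135.
11. Klartag, B. and Sodin, S. (2012). Variations on the Berry-Esseen theorem. *Theory Probab. Appl.*, 56, 403-419.
12. Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.*, 26, 755-770.
13. Lei, L., Bickel, P.J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields*, 172, 983-1079.
14. Siddiqui, M.M. (1960). Distribution of quantiles in samples from a bivariate population. *J. Res. Nat. Bur. Standards B*, 64, 145-150.
15. Smirnov, N.V. (1952). Limit distributions for the terms of a variational series. *Amer. Math. Soc. Transl.*, 67.
16. Tan, K.M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile regression: convolution smoothing and concave regularization. *J. Roy. Statist. Soc. B*, 84, 205-233.
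17. Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory*, 64, 5592-5628.
18. Wang, L., Wu, Y. and Li, R. (2012). Quantile regression for analyzing heterogeneity in ultra-high dimension. *J. Amer. Statist. Assoc.*, 107, 214-222.
19. Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. *J. Mach. Learn. Res.*, 11, 1081-1107.
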